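\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\bits}{\{0,1\}}
\newcommand{\ip}{\mathrm{IP}}
\newcommand{\ind}{\mathrm{IND}}
\newcommand{\AQ}{\mathrm{AQ}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\iu}{\mathrm{i}}

\title{On interaction as a substitute for superdense coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prior entanglement halves the number of qubits needed to convey a
classical message, and interaction cannot take its place in that task.
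We ask whether interaction can take its place when the goal is only to
evaluate a function.

For the inner product of two $n$-bit strings it can: $\lceil n/2\rceil+2$
qubits suffice, with no error and no prior entanglement. More precisely,
with $r$ messages and $E$ EPR pairs the exact complexity is
$\lceil\max\{n/2,\ rn/(2r-1)-E\}\rceil$, to within two qubits. For an
arbitrary function with $q$ values, we consider the cost per instance of
solving many instances with vanishing error. We show that removing
entanglement supplied at any finite rate multiplies this cost by at most
$2(1-1/q)$, apart from an additive $2\log q$, and that the factor is
optimal for every $q$. For Boolean functions, such entanglement is thus
worth at most two qubits per instance.
\end{abstract}

\section{Introduction}

Suppose that Alice wishes to tell Bob an $n$-bit string over a quantum
channel. If they share EPR pairs, superdense coding~\cite{BW92} does this
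with $n/2$ qubits. If they share nothing, they must exchange $n$ qubits,
however they interact~\cite{CDNT}. Nayak and Salzman~\cite{NS} determined
the cost of the entanglement-assisted task for every probability of
error. For conveying messages, then, prior entanglement is worth a factor
of two.

The standard companion to this example is the inner product function
$\ip_n(x,y)=x\cdot y \bmod 2$. With prior entanglement, its exact
complexity is $\lceil n/2\rceil$~\cite{CDNT}, and protocols with error
$\epsilon$ need $\frac12(n-2\log\frac1{1-2\epsilon})$ qubits~\cite{NS}
(see also~\cite{DH}). Nayak and Salzman set this against the $n$ qubits of
the obvious unassisted protocol, as evidence that entanglement saves at
most a factor of two. Whether it saves that much is another matter. The
familiar derivation of an $n$-qubit lower bound from Holevo's theorem
applies only to \emph{clean} protocols, those that restore their work
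space. Buhrman, Christandl, Perry and Zuiddam~\cite{BCPZ} note that the
exact unassisted complexity is known only to lie between
$\lceil n/2\rceil$ and $n$.

In this paper, we ask how much of the saving credited to entanglement can
be had from interaction, and at what rate of exchange. For Inner Product
we give the whole trade-off. Let $Q^{r,E}_\epsilon(f)$ be the least number
of qubits with which Bob can compute $f$ with error at most $\epsilon$,
using at most $r$ messages, a shared state of Schmidt rank at most $2^E$,
and public coins. (The coins are not needed when $\epsilon=0$.)

\begin{theorem}
\label{thm-main}
Let $n,r\ge1$ and $E\ge0$ be integers, let $0\le\epsilon<1/2$, and suppose
that $\nu=\lceil n-2\log\frac1{1-2\epsilon}\rceil$ is positive. Then
\[
\mu\;\le\;Q^{r,E}_\epsilon(\ip_n)\;\le\;\mu+2,
\qquad\text{where}\qquad
\mu=\left\lceil\max\left\{\frac\nu2,\ \frac{r\nu}{2r-1}-E\right\}\right\rceil .
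\]
With no entanglement, no coins, no error and no limit on the number of
messages, the complexity $Q_0(\ip_n)$ satisfies
\[
\lceil (n+1)/2\rceil\;\le\;Q_0(\ip_n)\;\le\;\lceil n/2\rceil+2 .
\]
\end{theorem}

Thus prior entanglement saves at most two qubits in computing Inner
Product exactly. Without entanglement, protocols with $1,2,3,\dots$
messages cost $n,\ 2n/3,\ 3n/5,\dots$ qubits, up to an additive constant.
With $r$ messages, about $n/(4r-2)$ EPR pairs are necessary and sufficient
to bring the cost down to $n/2+O(1)$.

The same phenomenon occurs for every function once many instances are
solved together, and its extent is governed by the number of possible
answers. Let $\AQ(f)$ be the number of qubits per instance needed without
entanglement, when all the answers must be right with probability tending
to one. Let $\AQ^*(f)$ be the same quantity when entanglement is supplied
at any finite rate per instance. (Section~\ref{sec-model} has the precise
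definitions.) In the index function $\ind_{M,q}$, Alice holds
$x\in\Z_q^M$, Bob holds $y\in\{1,\dots,M\}$, and the answer is $x_y$.

\begin{theorem}
\label{thm-amortised}
Let $q\ge2$. For every total or partial function $f$ on a finite domain
with values in $\Z_q$,
\[
\AQ(f)\;\le\;2\left(1-\frac1q\right)\AQ^*(f)+2\log q .
\]
The factor is optimal: for each fixed $q$, the ratio
$\AQ(\ind_{M,q})/\AQ^*(\ind_{M,q})$ tends to $2(1-1/q)$ as $M\to\infty$.
\end{theorem}

For Boolean $f$ we get $\AQ^*(f)\le\AQ(f)\le\AQ^*(f)+2$. The entanglement
recycling argument of Buhrman and de Wolf~\cite{BdW} gives a factor of $2$
for exact protocols, whatever the value of $q$. With vanishing error, this
is the right factor only in the limit of long answers.

\begin{remark}
Some additive term is needed in Theorem~\ref{thm-amortised}, since
conveying one bit has $\AQ=1$ and $\AQ^*=1/2$. The theorem makes no claim
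about single instances, exact protocols or one-way protocols. Indeed,
entanglement does save a factor of two for exact Equality~\cite{HdW}, and
Anselm, Kundu, Lalonde and Nayak~\cite{AKLN} have recently shown that it
can save exponentially in one-way protocols for a total Boolean function.
\end{remark}

Our protocols combine two known ideas. The first is that running a
protocol backwards returns the entanglement it used, at the price of
doubling the communication~\cite{CDNT,BdW}. In this spirit, Buhrman
\emph{et al.}~\cite{BCPZ}, improving on a construction of
Harrow~\cite{Harrow}, implement the phase $(-1)^{x\cdot y}$ cleanly by
passing one qubit back and forth $n+1$ times. The second idea is Deutsch's
algorithm~\cite{Deutsch,CEMM}, which finds the parity of two bits with one
phase query, and its extension to oracle interrogation by van
Dam~\cite{vanDam}. We observe that the second idea cancels the price of
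the first. The closest precedent is due to Lee, Wei and de
Wolf~\cite{LWW}, who split the inputs in two to show that the inner product
matrix has positive semidefinite rank $O(2^{n/2})$. That gives a protocol
whose output is correct in expectation, but not one with bounded error.

Both matching lower bounds have to be sensitive to the absence of
entanglement. For Theorem~\ref{thm-main} we refine the factorisation norm
bound of Linial and Shraibman~\cite{LS}. The refinement says that a qubit
is worth two bits, except when it takes the net flow of qubits to a new
record beyond $\pm E$, in which case it is worth one. For
Theorem~\ref{thm-amortised} we run the protocol on superposed inputs, as
in~\cite{ASTVW,DH}, and bound the entanglement that is lost when one
instance is measured.

\subsection{Organisation of the paper}

Section~\ref{sec-prelims} fixes the model and notation.
Section~\ref{sec-protocols} gives the protocols for Inner Product,
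starting with a two-message case that shows the main idea.
Section~\ref{sec-lower} proves the matching lower bound, and
Theorem~\ref{thm-main}. Section~\ref{sec-amortised}, which may be read
independently of these two sections, proves Theorem~\ref{thm-amortised}.

\section{Preliminaries}
\label{sec-prelims}

\subsection{The communication model}
\label{sec-model}

We use Yao's model~\cite{Yao} with prior entanglement, as in~\cite{NS}.
Each player has a classical input, which is never modified, and finitely
many work qubits. The work qubits start in a joint pure state that does
not depend on the inputs. The players apply local unitary operations
controlled by their inputs, and hand qubits to each other. At the end Bob
measures some of his qubits to obtain the output. The cost is the total
number of qubits sent, and the error is taken on the worst input unless we
say otherwise. A public-coin protocol is a distribution over such
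protocols, each of which obeys the stated limits on resources.

The order in which qubits are sent does not depend on the inputs. We call
it the \emph{schedule}. A \emph{message} is a maximal run of qubits sent in
one direction, and either player may start. We picture a schedule of $m$
qubits as a walk $0=w_0,w_1,\dots,w_m$ on the integers, which steps up
when Alice sends a qubit and down when Bob does. Let $h_+=\max_t w_t$ and
$h_-=-\min_t w_t$, and write $z^+=\max\{z,0\}$. For a given $E$, the
\emph{yield} of the schedule is
\begin{equation}
\label{eqn-yield}
K\;=\;2m-(h_+-E)^+-(h_--E)^+ .
\end{equation}

Let $f^k$ be the task of computing $f$ on each of $k$ valid input pairs. A
protocol for $f^k$ errs if any of its $k$ answers is wrong. A pair $(R,e)$
of non-negative reals is \emph{achievable} if there are protocols for
$f^k$, $k=1,2,\dots$, without public coins, with cost at most $Rk+o(k)$, a
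shared state of Schmidt rank at most $2^{ek}$, and error $o(1)$. We define
\[
\AQ(f)=\inf\{R:(R,0)\text{ is achievable}\},\qquad
\AQ^*(f)=\inf\{R:(R,e)\text{ is achievable for some }e\}.
\]

\subsection{Miscellanea}

Logarithms are to base two. For $a\in\Z_2^2$, let
$\sigma(a)=\mathsf X^{a_1}\mathsf Z^{a_2}$, where $\mathsf X$ and
$\mathsf Z$ are the Pauli bit flip and phase flip. Then
\begin{equation}
\label{eqn-pauli}
\sigma(a)^\dagger\sigma(b)\sigma(a)=(-1)^{[a,b]}\sigma(b),
\qquad [a,b]=a_1b_2+a_2b_1 .
\end{equation}
Applying the four operators $\sigma(a)$ to one half of the EPR pair
$(\ket{00}+\ket{11})/\sqrt2$ gives an orthonormal basis, the Bell basis.

In Section~\ref{sec-optimal} we use the entropy $S(\rho)$, the relative
entropy $S(\rho\|\tau)$ and the fidelity
$F(\rho,\tau)=\norm{\sqrt\rho\sqrt\tau}_1$, with the following standard
facts (see~\cite{Watrous,KNTZ}).
\begin{enumerate}
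\item[(F1)] Entropy is concave. If a register is in state $\rho_x$ when a
random variable equals $x$, and $\rho=\Ex_x\rho_x$, their mutual
information is $S(\rho)-\Ex_xS(\rho_x)=\Ex_xS(\rho_x\|\rho)$.
\item[(F2)] The information that a register has about a tuple of
independent random variables is at least the sum of the information it has
about each.
\item[(F3)] Relative entropy does not increase under measurement.
\item[(F4)] $F(\rho,\tau)\ge2^{-S(\rho\|\tau)/2}$. (Apply (F3) to a
measurement that preserves the fidelity, and use Jensen's inequality.)
\item[(F5)] (Uhlmann's theorem.) Let $\ket\phi$ and $\ket\psi$ purify
$\rho$ and $\tau$, the purifying system of $\ket\psi$ being at least as
large. Then $\bra\psi V\ket\phi=F(\rho,\tau)$ for some isometry $V$
between the purifying systems.
\end{enumerate}

\section{Protocols for Inner Product}
\label{sec-protocols}

\subsection{Two messages, without entanglement}

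Let $n=3\ell$, and cut the inputs into blocks $x^0,x^1,x^2$ and
$y^0,y^1,y^2$ of length $\ell$. Bob prepares
\[
\frac1{\sqrt2}\sum_{c\in\bits}\ket c\ket c\ket{y^c},
\]
and sends all but the first qubit. Alice applies
$\ket c\ket z\mapsto(-1)^{x^c\cdot z}\ket c\ket{z\oplus x^2}$, and returns
the qubits. Bob adds $y^c$ to the last register, controlled on $c$. He now
holds
\[
\frac1{\sqrt2}\Big((-1)^{x^0\cdot y^0}\ket{00}+(-1)^{x^1\cdot y^1}\ket{11}\Big)
\otimes\ket{x^2}.
\]
The first two qubits give him $x^0\cdot y^0+x^1\cdot y^1$, and the rest
give him $x^2$. So he computes $\ip_n$ exactly, with $2n/3+2$ qubits of
communication.

The two branches $c=0,1$ use the same qubits to work on different parts of
the input. They need not restore these qubits. It is enough that they
leave them in the \emph{same} state, up to a sign.

\subsection{General schedules}

Suppose that both players know a bit $c$, and that they hold
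$u,v\in\bits^\ell$ respectively. A \emph{routine of yield $\ell$} is a
protocol without measurement in which the final states
$\ket{\psi^c_{u,v}}$ of the work qubits satisfy
\[
\ket{\psi^1_{u,v}}=(-1)^{u\cdot v}\ket{\psi^0_{u,v}}
\qquad\text{for all }u,v .
\]
Routines on disjoint sets of qubits may be interleaved in any order, and
their yields add. We need two routines. The first is superdense coding,
done reversibly.

\begin{lemma}
\label{lem-epr}
Suppose that the halves of a shared EPR pair cross the channel $t$ times
in all, and that whenever a half leaves its original owner, the next
crossing (if any) is its return. Then there is a routine of yield $2t$
with these crossings.
\end{lemma}

\begin{proof}
For each round trip, the players take four new bits each, arranged in
pairs: $a^0,a^1$ for the owner of the travelling half, and $b^0,b^1$ for
the other player. The owner applies $\sigma(a^c)$ and sends the qubit. The
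other player, who now holds both halves, multiplies the Bell state with
label $a$ by $(-1)^{a\cdot b^c}$, and returns the qubit. The owner applies
$\sigma(a^c)^\dagger$. The EPR pair is restored, and the branches have
acquired the relative sign $(-1)^{a^0\cdot b^0+a^1\cdot b^1}$.

If the last crossing has no return, the players take two new bits each,
$a'$ and $b'$. The owner applies $\sigma(a')$ in both branches. The
receiver multiplies the Bell state with label $a$ by
$(-1)^{c\,(a\cdot b')}$. This adds two to the yield.
\end{proof}

The second routine needs no entanglement, and loses only one bit. It
folds a clean single-qubit protocol, of the kind found in~\cite{BCPZ}, at
its midpoint.

\begin{lemma}
\label{lem-fresh}
There is a routine of yield $2t-1$ in which a single qubit, initially in
state $\ket0$ with either player, crosses the channel $t\ge1$ times.
\end{lemma}

\begin{proof}
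By symmetry, let Alice start with the qubit. Consider
$a_{-1},a_0,\dots,a_{t-1}\in\Z_2^2$, where Alice knows the terms of even
index, Bob knows those of odd index, and the first component of $a_{-1}$
is $0$. Put $a_{-2}=a_t=0$. For $j=0,\dots,t$, the player who holds the
qubit after $j$ crossings applies $\sigma(a_j)\sigma(a_{j-2})^\dagger$.
The state after this operation is
\[
(-1)^{\sum_{i=0}^{j-1}[a_{i-1},a_i]}\;\sigma(a_j)\sigma(a_{j-1})\ket0 .
\]
For $j=0$ this holds because $\sigma(a_{-1})\ket0=\ket0$, and the induction
step is equation~(\ref{eqn-pauli}). In particular, the final state is
$\sigma(a_{t-1})\ket0$, with the sign displayed for $j=t$.

Now let Alice and Bob hold $u,v\in\bits^{2t-1}$. They append the bits
$u_{2t}=0$ and $v_{2t}=v_2+v_4+\dots+v_{2t-2}$. Define $g_0=0$ and, for
$j=1,\dots,t$,
\[
g_{2j-1}=(u_{2j-1},u_{2j}),\qquad g_{2j}=g_{2j-2}+(v_{2j},v_{2j-1}).
\]
Alice knows the $g_i$ of odd index, and Bob knows the others. Both $g_0$
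and $g_{2t}$ have first component $0$. So the players may take
\[
(a_{-1},\dots,a_{t-1})=
\begin{cases}
(g_0,g_1,\dots,g_t)&\text{if }c=0,\\
(g_{2t},g_{2t-1},\dots,g_t)&\text{if }c=1 .
\end{cases}
\]
Both branches end in $\pm\sigma(g_t)\ket0$. The form $[\cdot,\cdot]$ is
symmetric and bilinear over $\Z_2$, so the exponent of the relative sign
is
\[
\sum_{i=1}^{2t}[g_{i-1},g_i]
=\sum_{j=1}^t[g_{2j-1},\,g_{2j-2}+g_{2j}]
=\sum_{j=1}^t(u_{2j-1}v_{2j-1}+u_{2j}v_{2j})=u\cdot v .\qedhere
\]
\end{proof}

Every schedule can be decomposed into routines of these two kinds.

\begin{theorem}
\label{thm-protocol}
Fix $E$, and a schedule of yield $K$ whose last qubit goes from Alice to
Bob. Add one qubit to its first message and one to its last. With the
resulting schedule and $E$ EPR pairs:
\begin{enumerate}
\item if $n\le K+1$, Bob can compute $\ip_n$ exactly, without coins;
\item if $n=K+1+d$ with $d>0$, Bob can compute $\ip_n$ with probability
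$\frac12(1+2^{-d/2})$ on every input, using public coins.
\end{enumerate}
\end{theorem}

\begin{proof}
Assign a qubit to each edge $\{h-1,h\}$ of the integer line that the walk
crosses, and send that qubit whenever the edge is crossed. Crossings of an
edge alternate in direction, and the first leads away from $0$. So this is
consistent, provided that qubits of edges above $0$ start with Alice, and
the others start with Bob.

For $1\le h\le E$, assign the two halves of the $h$th EPR pair to the
edges $\{h-1,h\}$ and $\{-h,-h+1\}$. After crossing one of them away from
$0$, the walk must cross it again before it can reach the other. Thus
Lemma~\ref{lem-epr} applies to each pair. There remain
$(h_+-E)^++(h_--E)^+$ edges that the walk crosses, and to each we apply
Lemma~\ref{lem-fresh}. Together these form a routine of yield $K$.

For part 1, pad the inputs with zeros to length $K+1$, and let $u,v$ be
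their first $K$ bits. The first speaker prepares a further EPR pair, and
includes one half in the first message. The players run the routine with
their halves of this pair in the role of $c$. This produces
\[
\frac1{\sqrt2}\big(\ket{00}+(-1)^{u\cdot v}\ket{11}\big)\otimes\ket{\psi^0_{u,v}} .
\]
After her last operation in the routine, Alice applies
$\mathsf X^{x_{K+1}}$ to her control qubit and includes it in the last
message. This commutes with Bob's remaining operations. Once he has
performed them, a Bell measurement of the control qubits gives him both
the sign bit $s=u\cdot v$ and $x_{K+1}$. He outputs $s+x_{K+1}y_{K+1}$.

For part 2, we use the standard fact that a quadratic phase has a flat
Fourier spectrum. Let $x',y'$ be the remaining $d$ bits of the inputs, and
let $|\cdot|$ denote Hamming weight. Alice multiplies the branch $c=1$ by
$\iu^{|x'|}$, and Bob multiplies it by $\iu^{|y'|}e^{-\iu\pi d/4}$. Let
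$\gamma(x',y')$ be the product of these phases. The Bell measurement still
gives $x_{K+1}$, and now
$\Ex(-1)^s=(-1)^{u\cdot v}\operatorname{Re}\gamma(x',y')$. So the
probability of success minus that of failure is
$(-1)^{x'\cdot y'}\operatorname{Re}\gamma(x',y')$. Its average over uniform
$x',y'$ is
\[
\operatorname{Re}\left[e^{-\iu\pi d/4}\left(\frac{1+\iu+\iu+1}{4}\right)^d\right]
=2^{-d/2}.
\]
To attain this on every input, draw public uniform $a,b\in\bits^d$ and use
$x'+a,\ y'+b$ in place of $x',y'$. In addition, Alice multiplies the branch
$c=1$ by $(-1)^{x'\cdot b}$, and Bob multiplies it by
$(-1)^{a\cdot y'+a\cdot b}$. These signs make up the difference between
$(x'+a)\cdot(y'+b)$ and $x'\cdot y'$.
\end{proof}

\section{Bounds for a given schedule}
\label{sec-lower}

\subsection{The main lemma}

We now show that the yield limits every protocol with a given schedule.
The following lemma, with $2^m$ in place of both bounds, is essentially
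that of Linial and Shraibman~\cite{LS}. The improvement comes from cutting
each player's part of the protocol at the moment when that player holds
the fewest qubits.

\begin{lemma}
\label{lem-factor}
Consider an $m$-qubit protocol with Boolean output and no public coins,
whose shared state has Schmidt rank at most $2^E$. Let $G(x,y)$ be the
probability of output $0$ minus that of output $1$. Then there are complex
vectors $\alpha_x,\beta_y$ such that $G(x,y)=\sum_l\alpha_x(l)\beta_y(l)$
and
\[
\norm{\alpha_x}^2\le2^{m-(h_+-E)^+},\qquad
\norm{\beta_y}^2\le2^{m-(h_--E)^+}.
\]
\end{lemma}

\begin{proof}
Write the initial state of all the work qubits in Schmidt form,
$\ket\Phi=\sum_{i=1}^D\sqrt{\lambda_i}\ket i\ket i$, where $D\le2^E$. Run
the protocol, apply $\mathsf Z$ to the output qubit, and run the protocol
backwards. If $W$ is the resulting operator on input $(x,y)$, then
$G(x,y)=\bra\Phi W\ket\Phi$. In this doubled protocol each player sends $m$
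qubits and receives $m$ qubits.

Handing over a qubit is the operator $\sum_{b\in\bits}\bra b\otimes\ket b$,
with the bra on the sender's side and the ket on the receiver's. Expanding
all $2m$ transmissions gives
\[
W=\sum_{c\in\bits^{2m}}A_c\otimes B_c,\qquad
A_c=U_{2m}T_{2m}(c_{2m})\cdots U_1T_1(c_1)U_0 .
\]
Here the $U_t$ are unitary and depend only on $x$, while $T_t(b)$ is
$I\otimes\bra b$ if Alice sends the $t$th qubit and $I\otimes\ket b$ if she
receives it. The $B_c$ have the same form, and depend only on $y$.

For a qubit sent, $\sum_bT_t(b)^\dagger T_t(b)=I$ and
$\sum_bT_t(b)T_t(b)^\dagger=2I$. For a qubit received, the two values are
exchanged. So if $C_c$ is a stretch of consecutive factors of $A_c$ or of
$B_c$, in which the player sends $s$ qubits and receives $s'$, then
\begin{equation}
\label{eqn-stretch}
\sum_cC_c^\dagger C_c=2^{s'}I,\qquad\sum_cC_cC_c^\dagger=2^sI,
\end{equation}
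where the sums are over the bits that occur in the stretch.

Define
\[
\alpha_x(i,j,c)=\sqrt{\lambda_i}\,\bra jA_c\ket i,\qquad
\beta_y(i,j,c)=\sqrt{\lambda_j}\,\bra jB_c\ket i .
\]
The sum of the products of these entries is $\bra\Phi W\ket\Phi$, as
required. By equation~(\ref{eqn-stretch}),
\begin{equation}
\label{eqn-plain}
\norm{\alpha_x}^2\le\sum_{i,c}\lambda_i\norm{A_c\ket i}^2=2^m,\qquad
\norm{\beta_y}^2\le\sum_{j,c}\lambda_j\norm{B_c^\dagger\ket j}^2=2^m .
\end{equation}

Next choose $t\le m$ with $w_t=h_+$. Split $c=c'c''$ after $t$ bits, and
write $A_c=A''_{c''}A'_{c'}$ accordingly. Suppose that Alice sends $s$ of
the first $t$ qubits and receives $s'$, so that $s-s'=h_+$. She sends $m-s$
qubits afterwards. For each $i,j$, the Cauchy--Schwarz inequality and
equation~(\ref{eqn-stretch}) give
\[
\sum_c|\bra jA_c\ket i|^2
\le\Big(\sum_{c''}\norm{(A''_{c''})^\dagger\ket j}^2\Big)
   \Big(\sum_{c'}\norm{A'_{c'}\ket i}^2\Big)
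=2^{m-s}\,2^{s'}=2^{m-h_+}.
\]
Multiplying by $\lambda_i$ and summing over $i,j$, we get
$\norm{\alpha_x}^2\le D\,2^{m-h_+}\le2^{m-h_++E}$. The same argument for
Bob, at a time when $w_t=-h_-$, gives $\norm{\beta_y}^2\le2^{m-h_-+E}$.
Together with equation~(\ref{eqn-plain}), this proves the lemma.
\end{proof}

\subsection{Implications for Inner Product}

\begin{corollary}
\label{cor-bias}
If a protocol as in Lemma~\ref{lem-factor} computes $\ip_n$ with average
error at most $\epsilon<1/2$ on uniform inputs, the yield of its schedule
satisfies $K\ge n-2\log\frac1{1-2\epsilon}$.
\end{corollary}

\begin{proof}
The matrix with entries $(-1)^{x\cdot y}$ has operator norm $2^{n/2}$. We
use this for each coordinate $l$, and then apply the Cauchy--Schwarz
inequality to the sum over $l$:
\[
1-2\epsilon\le4^{-n}\sum_{x,y}(-1)^{x\cdot y}G(x,y)
\le4^{-n}\,2^{n/2}\Big(\sum_x\norm{\alpha_x}^2\sum_y\norm{\beta_y}^2\Big)^{1/2}
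\le2^{(K-n)/2}.\qedhere
\]
\end{proof}

It remains to find the best schedule with $r$ messages.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
For the lower bound, fix the coins so that the average error on uniform
inputs is at most $\epsilon$, and let $m$ be the cost of the resulting
protocol. Since $K$ is an integer, Corollary~\ref{cor-bias} gives
$K\ge\nu$. In particular, $m\ge\nu/2$. The first message has length at most
$\max\{h_+,h_-\}$, and every other message has length at most $h_++h_-$. By
equation~(\ref{eqn-yield}), these two bounds are at most $E+(2m-K)$ and
$2E+(2m-K)$, respectively. Hence
\[
m\le(2r-1)E+r(2m-\nu),
\]
which rearranges to $m\ge r\nu/(2r-1)-E$. Thus $m\ge\mu$.

For the upper bound, let $L=2\mu-\nu\ge0$. The definition of $\mu$ gives
$(2r-1)E+rL\ge\mu\ge1$. Consider the walk that climbs from $0$ to $E+L$,
and then oscillates between $-E$ and $E+L$. Its first $r$ monotone runs
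have total length $(2r-1)E+rL$. Stopping it after $\mu$ steps therefore
gives a schedule with at most $r$ messages, and with yield
$K\ge2\mu-L=\nu$. Reflecting the walk does not change $K$, so we may assume
that the last step is up. Theorem~\ref{thm-protocol} gives a protocol of
cost $\mu+2$ with the same number of messages. Either it is exact, or it
has $d\le n-\nu\le2\log\frac1{1-2\epsilon}$, and so has error at most
$\epsilon$.

Finally, let $E=0$ and $\epsilon=0$. Every non-empty schedule has
$K\le2m-1$, so Corollary~\ref{cor-bias} gives $m\ge(n+1)/2$. A strictly
alternating schedule has $K+1=2m$. Taking $m=\lceil n/2\rceil$ in part 1 of
Theorem~\ref{thm-protocol} gives $Q_0(\ip_n)\le\lceil n/2\rceil+2$.
\end{proof}

\section{Extension to arbitrary functions}
\label{sec-amortised}

\subsection{Removing prior entanglement}

Let $\omega=e^{2\pi\iu/q}$. A string $z\in\Z_q^k$ of answers can be read off
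the state $q^{-k/2}\sum_s\omega^{s\cdot z}\ket s$. In the branch $s$, the
instances with $s_j=0$ need not be solved at all. This is the idea of
oracle interrogation~\cite{vanDam}. We combine it with the recycling of
entanglement~\cite{BdW}.

\begin{lemma}
\label{lem-recycle}
Suppose that $f^\ell$ has a protocol $\mathcal P$ without public coins, with
cost $m$, error $\delta$, and a shared state of Schmidt rank at most $2^E$.
Then for all $k,b\ge1$, there is a protocol for $f^k$ without entanglement
or coins, with
\[
\text{cost}\;\le\;2bm+E+2\lceil k\log q\rceil,\qquad
\text{error}\;\le\;4\big(b\sqrt\delta+\sqrt\eta\big)^2 .
\]
Here $\eta$ is the probability that a uniform $s\in\Z_q^k$ has more than
$b\ell$ non-zero entries.
\end{lemma}

\begin{proof}
Let $z\in\Z_q^k$ be the string of correct answers. Bob prepares the initial
state $\ket\Phi$ of $\mathcal P$ and the state
$q^{-k/2}\sum_s\ket s\ket s$. He sends Alice her part of each, using
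$E+\lceil k\log q\rceil$ qubits.

Controlled on $s$, both players list the first $b\ell$ instances $j$ with
$s_j\ne0$, and give instance $j$ the weight $s_j$. If there are fewer, they
pad the list with a fixed valid instance, of weight $0$. They cut the list
into $b$ blocks of $\ell$ instances. For each block in turn, they do the
following on the same work qubits. They run $\mathcal P$ without its
measurement. Bob applies the phase $\omega^a$, where $a$ is the weighted
sum of the answers in his output register. Then they run $\mathcal P$
backwards.

When $\mathcal P$ starts from $\ket\Phi$, the part of its final state with
a wrong output has norm at most $\sqrt\delta$. So one block maps $\ket\Phi$
to within distance $2\sqrt\delta$ of $\ket\Phi$ times the intended phase.
The operations are unitary, so these distances add over the blocks. Thus
if $s$ has at most $b\ell$ non-zero entries, the work qubits end within
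$2b\sqrt\delta$ of $\omega^{s\cdot z}\ket\Phi$. The other branches have
total squared norm $\eta$. The joint state is therefore within
$2b\sqrt\delta+2\sqrt\eta$ of
\[
q^{-k/2}\sum_s\omega^{s\cdot z}\ket s\ket s\otimes\ket\Phi .
\]
Alice returns her copy of $s$. Bob erases it using his own, applies the
inverse Fourier transform, and measures. On the displayed state he obtains
$z$ with certainty. So he errs with probability at most the square of the
distance.
\end{proof}

\subsection{Optimality of the factor}
\label{sec-optimal}

We turn to the index function. The next lemma says that a state in which
Bob knows $x_y$ loses much of its entanglement when $x$ and $y$ are
measured. Its proof uses average encoding and local transitions in the
manner of~\cite{KNTZ}. They give Alice a test that rarely fails on average,
but fails with probability about $1-1/q$ on the entry that Bob has read.

\begin{lemma}
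\label{lem-index}
Let $M\ge2$, and let
\[
\ket\Psi=\frac1{\sqrt{q^MM}}\sum_{x\in\Z_q^M}\sum_{y=1}^M
\ket x_X\ket y_Y\ket{\psi_{x,y}}_{AB},
\]
where the $\ket{\psi_{x,y}}$ are unit vectors. Suppose that a projective
measurement $\{P_a\}_{a\in\Z_q}$ on $B$ gives $x_y$ with probability at
least $1-\epsilon$ on each $\ket{\psi_{x,y}}$, and that
$p=1-(q^{-1/2}+\sqrt\epsilon)^2$ is positive. Then
\[
\Delta\;:=\;S(XA)_\Psi-\Ex_{x,y}\,S(A)_{\psi_{x,y}}
\;\ge\;p\,(\log M-\log\log M)-1 .
\]
\end{lemma}

\begin{proof}
We first show that $\Delta$ bounds what each player knows about the other's
input. Let $\tau$ be the state of $XA$ in $\ket\Psi$, and let $\tau_y$ be
its state in
\[
\ket{\Psi^y}=q^{-M/2}\sum_x\ket x\ket{\psi_{x,y}} .
\]
Then $\tau=\Ex_y\tau_y$. Since $\ket{\Psi^y}$ is pure, $S(\tau_y)$ equals
the entropy of $B$ in it. By concavity, this is at least
$\Ex_xS(B)_{\psi_{x,y}}=\Ex_xS(A)_{\psi_{x,y}}$. So by (F1),
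\begin{equation}
\label{eqn-alice}
\Ex_y\,S(\tau_y\|\tau)\le\Delta .
\end{equation}
The same argument with the players exchanged shows that $YB$ has at most
$\Delta$ bits of information about the outcome of measuring $X$. Let $\rho$
be the state of $YB$, and let $\rho_{i,a}$ be its state given that the
coordinate $X_i$ is found to be $a$. Put
$\eta_i=\Ex_aS(\rho_{i,a}\|\rho)$. By (F1) and (F2),
\begin{equation}
\label{eqn-bob}
\sum_{i=1}^M\eta_i\le\Delta .
\end{equation}

Now fix a coordinate $i$, and write
$\ket\Psi=q^{-1/2}\sum_a\ket a_{X_i}\ket{\Psi_{i,a}}$. The state
$\ket{\Psi_{i,a}}$ purifies $\rho_{i,a}$, and $\ket\Psi$ purifies $\rho$.
By (F5) and (F4), there is an isometry $V_a$, from $A$ and the other
coordinates of $X$ into a new copy of $XA$, such that
\[
\bra\Psi V_a\ket{\Psi_{i,a}}=F(\rho_{i,a},\rho)\ge2^{-S(\rho_{i,a}\|\rho)/2}.
\]
Let $V=\sum_a\proj a_{X_i}\otimes V_a$, and let $\Pi$ project $X_i$ onto the
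uniform superposition $\ket+$. Consider the test on $XA$ that applies $V$,
measures $\{\Pi,I-\Pi\}$, and passes on the first outcome.

On $\tau$, the test passes with probability
\[
\norm{\Pi V\ket\Psi}^2\;\ge\;\big|(\bra+\otimes\bra\Psi)V\ket\Psi\big|^2
=\big(\Ex_aF(\rho_{i,a},\rho)\big)^2\;\ge\;2^{-\eta_i}\;\ge\;1-\eta_i,
\]
where we used Jensen's inequality.

To analyse the test on $\tau_i$, let $P=\sum_a\proj a_{X_i}\otimes P_a$.
Since $V$ preserves the value of $X_i$ and does not touch $B$, we have
$\norm{(I-P)V\ket{\Psi^i}}\le\sqrt\epsilon$. Since $\sum_aP_a=I$, we have
$\Pi P\Pi=\Pi/q$, and so $\norm{\Pi P}=q^{-1/2}$. Therefore
\[
\norm{\Pi V\ket{\Psi^i}}\le q^{-1/2}+\sqrt\epsilon .
\]

Thus the test fails with some probability $p'\ge p$ on $\tau_i$, and with
some probability $\eta'\le\eta_i$ on $\tau$. Here $\eta'>0$, because
$\tau\ge\tau_i/M$. The binary entropy is at most $1$, so (F3) gives
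\[
S(\tau_i\|\tau)\;\ge\;p'\log\frac1{\eta'}-1
\;\ge\;p\log\frac1{\eta'}-1\;\ge\;p\log\frac1{\eta_i}-1 .
\]
We average over $i$, and use convexity with
equations~(\ref{eqn-alice}) and~(\ref{eqn-bob}), to get
\[
\Delta\ge p\log(M/\Delta)-1 .
\]
If $\Delta\le\log M$, the lemma follows. If $\Delta>\log M$, it holds
trivially.
\end{proof}

The losses from different instances add up, and their total is at most the
communication.

\begin{theorem}
\label{thm-index}
For $M,\epsilon,p$ as in Lemma~\ref{lem-index}, every protocol for
$\ind_{M,q}^k$ with error $\epsilon$, without entanglement or coins, has
cost
\[
m\ge k\,\big(p\,(\log M-\log\log M)-1\big).
\]
\end{theorem}

\begin{proof}
Run the protocol, without its measurement, with the first $j$ instances
fixed and the inputs of the others in uniform superposition. Let $H_j$ be
the entropy of Alice's final state, including her input registers, averaged
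uniformly over the fixed instances. The initial state is a product state,
and sending a qubit at most doubles the Schmidt rank. So $H_0\le m$. As
$H_k\ge0$, some $j$ has $H_{j-1}-H_j\le m/k$.

Fix the first $j-1$ instances. The final state then has the form in
Lemma~\ref{lem-index}, where $X,Y$ hold the $j$th instance, and $A,B$ are
all the other registers of Alice and Bob. The input registers are never
modified. So measuring Bob's $j$th answer in $\ket{\psi_{x,y}}$ has the same
distribution as for uniformly random later instances, and gives $x_y$ with
probability at least $1-\epsilon$. Finally, $H_{j-1}-H_j$ is the average of
$\Delta$ over the fixed instances. The lemma gives the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-amortised}]
Let $(R,e)$ be achievable for $f$, by protocols for $f^\ell$ with cost
$m_\ell$ and error $\delta_\ell$. Given $k$, put
\[
t=\left\lceil(1-1/q)k+k^{2/3}\right\rceil,\qquad
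\bar\delta=\sup_{\ell'\ge\sqrt t}\delta_{\ell'},\qquad
b=\left\lfloor\min\{\sqrt t,\ \bar\delta^{-1/4}\}\right\rfloor,\qquad
\ell=\lceil t/b\rceil,
\]
where $0^{-1/4}=\infty$. Then $\ell\ge\sqrt t$ and $t\le b\ell\le t+b$. As
$k\to\infty$, we have $\bar\delta\to0$, and hence $b\to\infty$,
$\ell=o(k)$ and $b\sqrt{\delta_\ell}\le\bar\delta^{1/4}\to0$. Apply
Lemma~\ref{lem-recycle} with these parameters. By Chebyshev's inequality
$\eta\to0$, so the error tends to zero. The cost is at most
\[
2b\,m_\ell+\lceil e\ell\rceil+2\lceil k\log q\rceil
\;\le\;\big(2(1-1/q)R+2\log q\big)\,k+o(k).
\]
Taking the infimum over $R$ proves the first assertion.

As $\epsilon\to0$ we have $p\to1-1/q$, so Theorem~\ref{thm-index} gives
\[
\AQ(\ind_{M,q})\ge(1-1/q)(\log M-\log\log M)-1 .
\]
With EPR pairs, Bob can send his indices and Alice can return the answers,
both by superdense coding. So $\AQ^*(\ind_{M,q})\le\frac12\log(Mq)$, and the
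lower limit of the ratio is at least $2(1-1/q)$. Since
$\AQ(\ind_{M,q})\to\infty$, the first assertion shows that
$\AQ^*(\ind_{M,q})\to\infty$, and then that the upper limit is at most
$2(1-1/q)$.
\end{proof}

\end{document}
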